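# ON POSTERIOR CONSISTENCY AND NORMALITY IN SURVIVAL MODELS WITH ARBITRARY PRIORS

Claude

*Autonomous unpublished manuscript*

Kim and Lee showed that a neutral to the right prior may have an inconsistent posterior while a more dispersed prior with the same mean has a consistent one. We study right-censored data on a finite horizon with a prior that need be neither dominated nor conjugate. For continuous survival distributions, we give a necessary and sufficient condition for consistency under all censoring distributions that charge every subinterval and the end of the horizon. We then show that if the posterior mean of the log survival function is uniformly asymptotically linear, with bounded influence function, the posterior of its weighted averages over the censoring times is automatically asymptotically normal. Under a tightness condition this holds in every regression model. If, moreover, the model has bounded curvature and the estimator is regular, then the estimator is efficient and the Bernstein–von Mises theorem holds for these averages. Finally, a species sampling prior can be consistent under all such censoring only if its posterior jumps are asymptotically exponential. This excludes all Gibbs-type priors with nonzero index, and all stick-breaking priors with iid beta sticks except the Dirichlet process, although many of them are consistent without censoring.

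*Key words and phrases.* Right censoring, posterior consistency, Bernstein–von Mises theorem, nondominated model, species sampling prior.

## 1. Introduction

Consider a sample of right-censored survival times from an unknown distribution $F$, and a prior $\Pi$ for $F$. When the model is dominated, posterior consistency can be studied by the theory of Schwartz (1965), and exponential consistency has been characterized [Barron (1988), Xing and Ranneby (2008)]. Many priors of survival analysis choose discrete distributions, and that theory does not apply to them. Kim and Lee (2001) therefore computed posterior moments for neutral to the right priors. They obtained consistency when the Lévy density behaves like $c/x$ near zero, and inconsistency for other powers of $x$. They also found that, of two priors centered at the truth, the less variable may be the inconsistent one.

Later work has treated particular classes of priors. Neutral to the right priors were studied further by Dey, Erickson and Ramamoorthi (2003), Kim and Lee (2004), Kim (2006) and Bladt and González Cázares (2025), using conjugacy. For dominated priors, Bernstein–von Mises theorems are derived from the behavior of the prior under small shifts [Castillo and Rousseau (2015), Castillo and van der Pas (2021), Rosa (2026)]. Other discrete priors have been examined with complete data [Jang, Lee and Lee (2010), De Blasi, Lijoi and Prünster (2013), Hjort (2000), Linero (2026)].

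In this paper, we ask what is true for every prior. The starting point is that a censored observation acts on all posteriors in the same way. Write $S=1-F$. Adding to the data $D$ one observation censored at $s$ changes the Bayes estimate of $S(t)$ by

$$
\frac{\operatorname{Cov}(S(s),S(t)\mid D)}{\mathrm E(S(s)\mid D)}.
$$

A posterior that is too concentrated thus learns too little from censored observations. If the Bayes estimate is to be right whatever the censoring, the spread of the posterior has to be right as well.

We make this precise on three scales.

- On the exponential scale, Theorem 4.1 gives a necessary and sufficient condition for an arbitrary prior to be consistent under all the censoring distributions described in Section 2.
- On the scale $n^{-1/2}$, Theorem 4.2 derives posterior normality of averages of $\log S$ from a uniform linear expansion of the posterior mean. With covariates a tightness condition is added. In models of bounded curvature, a regular estimator of this kind must be efficient (Corollary 2).
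- On the scale $1/n$, Theorem 4.3 shows that a species sampling prior consistent under all such censoring has asymptotically exponential posterior jumps. This is a counterpart of the $c/x$ rule for priors without independent increments.

Censoring is essential to all three results, as the example in Section 3 shows.

Several of the ideas have antecedents. Posterior covariances measure the sensitivity of posterior means [Giordano, Broderick and Jordan (2018)], and exactly linear posterior means characterize conjugate priors in exponential families [Diaconis and Ylvisaker (1979)]. Proving posterior normality through Laplace transforms is the method of Castillo and Rousseau (2015); they perturb the prior, and we perturb the data. Ganesh and O'Connell (2000) found the large deviations of the Dirichlet posterior. Our convexity arguments are of the kind used for the Gärtner–Ellis theorem [Dembo and Zeitouni (1998)], and the exchange of two jumps in the proof of Theorem 4.3 is the detailed balance argument of statistical mechanics.

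Section 2 describes the posterior and the sampling model. Section 3 treats a tractable family that is consistent without censoring and inconsistent with it. The general theorems are stated in Section 4 and proved in Section 5.

## 2. Posteriors with censored observations

Fix a horizon $\tau<\infty$, and let $\|\cdot\|$ be the supremum norm on $[0,\tau]$. We identify a distribution with its cdf and put $Y=-\log S$. For a measure $\lambda$, write $\lambda(f)=\int f\,d\lambda$ and $|\lambda|=\lambda(1)$.

The data $D_n$ are $n$ iid copies of $T=\min(X,C)$ and $\delta=I(X\le C)$, where $X\sim F^*$ and $C\sim G$ are independent. Put $S^*=1-F^*$, $A^*=-\log S^*$ and $\bar G(t)=\Pr(C\ge t)$. We call $(F^*,G)$ *admissible* if:

(A1) $F^*$ is continuous and $0<F^*(\tau)<1$.

(A2) $G$ is carried by $[0,\tau]\cup\{\infty\}$, and charges $\{\tau\}$ and every open subinterval of $[0,\tau]$.

Thus subjects are lost throughout the study, and some or all of the survivors are censored at $\tau$.

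Let $\Pi$ be any prior. Fix a version $\Pi(\cdot\mid x^m)$ of the posterior given complete data $x^m=(x_1,\dots,x_m)$, symmetric in the $x_i$. We assume that $\Pi(S(\tau)>0\mid x^m)>0$, since otherwise a survivor at $\tau$ is impossible. For a finite measure $\lambda$ on $[0,\tau]$, define

$$
L_m(\lambda)=\mathrm E\big(e^{-\lambda(Y)}\mid x^m\big),\qquad \Lambda_m(\lambda)=m^{-1}\log L_m(m\lambda).
$$

Suppose that $D_n$ contains $m=m(n)$ uncensored times $x^m$, and let $N=N_n$ be the counting measure of the censored times. The posterior is then

$$
\Pi(dF\mid D_n)=\frac{e^{-N(Y)}}{L_m(N)}\,\Pi(dF\mid x^m). \tag{2.1}
$$

No dominating measure is needed, because the censored observations condition on an event of positive probability. The posterior is *consistent at* $(F^*,G)$ if $\Pi(\|F-F^*\|>\varepsilon\mid D_n)\to0$ with probability 1 for every $\varepsilon>0$.

Let $p=\Pr(\delta=1)$. The uncensored times are iid with law $P$, and $N/m$ tends to a measure $\kappa$ on $[0,\tau]$, where

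$$
dP=p^{-1}\bar G\,dF^*,\qquad d\kappa=p^{-1}S^*\,dG.
$$

Let $\mathcal K_0$ be the set of finite measures on $[0,\tau]$ with an atom at $\tau$. Let $\mathcal K$ consist of those that also charge every open subinterval. For $\lambda\in\mathcal K_0$, put

$$
y_\lambda(t)=P[t,\infty)+\lambda[t,\tau],\qquad A_\lambda(t)=\int_0^t\frac{dP}{y_\lambda}.
$$

Then $y_\kappa=S^*\bar G/p$, and $A_\kappa=A^*$ on $[0,\tau]$.

Conversely, every continuous $P$ with $P[0,\tau]>0$ and every $\kappa\in\mathcal K$ arise from an admissible pair [compare Peterson (1977)]. Take $p=1/(1+|\kappa|)$, and on $[0,\tau]$ take $S^*=e^{-A_\kappa}$ and $dG=p\,d\kappa/S^*$. The identity $d(y_\kappa/S^*)=-d\kappa/S^*$ gives $\bar G=py_\kappa/S^*$. Put the remaining mass of $G$ at $\infty$. Beyond $\tau$, take $F^*$ proportional to $P$, or any continuous extension if $P(\tau,\infty)=0$. We write $\mathcal M(P)$ for the set of admissible pairs whose uncensored times have law $P$.

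Finally, define

$$
\Lambda(\lambda)=-\int_0^\tau\log\Big(1+\frac{\lambda[x,\tau]}{P[x,\infty)}\Big)\,dP(x). \tag{2.2}
$$

This is finite, because $P[x,\infty)$ is uniformly distributed under $P$. Let $\lambda\in\mathcal K_0$ and let $\eta$ be a finite measure on $[0,\tau]$. The bounds $u/(1+u)\le\log(1+u)\le u$ and Fubini's theorem give

$$
-\eta(A_\lambda)\le\Lambda(\lambda+\eta)-\Lambda(\lambda)\le-\eta(A_{\lambda+\eta}),\qquad
\|A_\lambda-A_{\lambda+\eta}\|\le\frac{|\eta|}{\lambda\{\tau\}^2}. \tag{2.3}
$$

## 3. Posterior inconsistency of symmetric Dirichlet priors

Let $\alpha>1$, and let $H$ be a continuous distribution with $H(\tau)<1$. Let $K$ be a Poisson variable with mean 1, conditioned to be positive. Given $K$, let $F$ have $K$ atoms drawn independently from $H$, with Dirichlet$(\alpha-1,\dots,\alpha-1)$ weights. The complete-data consistency of such priors was studied by De Blasi, Lijoi and Prünster (2013).

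**THEOREM 3.1.** (i) *Suppose that there is no censoring and that $F^*$ satisfies* (A1). *Let $\mathbb F_m$ be the empirical cdf. With probability 1, the posterior means of $F$ and $Y$ differ from $\mathbb F_m$ and $-\log(1-\mathbb F_m)$ by $O(1/m)$ uniformly on $[0,\tau]$, and*

$$
m\operatorname{Var}(F(t)\mid x^m)\to F^*(t)S^*(t)/\alpha .
$$

*In particular, the posterior is consistent.*

(ii) *At every admissible pair the posterior is inconsistent. With probability 1, the posterior of $Y$ concentrates at*

$$
A_{\kappa/\alpha}(t)=\int_0^t\frac{\alpha\,dP(x)}{\alpha P[x,\infty)+\kappa[x,\tau]},\qquad t\le\tau.
$$

PROOF. Given $m$ distinct observations, $J=K-m$ has probabilities proportional to

$$
\frac1{j!}\prod_{i=0}^{m-1}\frac1{(\alpha-1)(m+j)+i},\qquad j\ge0.
$$

The product decreases in $j$, so $J$ is stochastically smaller than a Poisson variable with mean 1. Also $\Pr(J=1)\ge e^{-1}\Pr(J=0)\ge e^{-2}$. Given $J$, the weights are Dirichlet, with parameter $\alpha$ at each observation and $\alpha-1$ at each of $J$ new atoms drawn from $H$.

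Given these atoms, $F(t)$ is a beta variable with total parameter $\alpha m+(\alpha-1)J$ and mean within $J/m$ of $\mathbb F_m(t)$. Since $\mathrm EJ^2\le2$, part (i) follows from the beta moments and $(\log\Gamma)'(u)=\log u+O(1/u)$.

For (ii), let $\lambda\in\mathcal K_0$ have support $t_1<\dots<t_k=\tau$, and put $\bar\lambda_l=\lambda[t_l,\tau]$. Let $r_0$ be the total Dirichlet parameter and $r_l$ that of $(t_l,\infty)$. The successive ratios of the $S(t_l)$ are conditionally independent beta variables. Hence the conditional mean of $e^{-m\lambda(Y)}$ is zero if $r_k=0$, and otherwise equals

$$
\prod_{l=1}^k\frac{\Gamma(r_l+m\bar\lambda_l)\Gamma(r_{l-1})}{\Gamma(r_l)\Gamma(r_{l-1}+m\bar\lambda_l)} .
$$

The event $r_k>0$ has probability bounded away from zero. The event $J>m/\sqrt{\log m}$ has superexponentially small probability. Outside the latter, $r_0/m\to\alpha$ and $r_l/m\to\alpha P(t_l,\infty)$ uniformly. By Stirling's formula, $m^{-1}$ times the logarithm of the product is then

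$$
-\sum_l\int_{r_l/m}^{r_{l-1}/m}\log(1+\bar\lambda_l/u)\,du+o(1).
$$

Therefore $\Lambda_m(\lambda)\to\alpha\Lambda(\lambda/\alpha)$ with probability 1. Lemma 2 in Section 5 gives the stated limit, which exceeds $A^*$ at $\tau$. □

REMARK. With complete data this posterior has the same center as the Dirichlet posterior, to first order, and a smaller variance. Under censoring it counts each censored observation as $1/\alpha$ of an observation. When censoring is heavy, its limit is close to $\alpha A^*$, the limit found by Kim and Lee (2001) for extended beta processes. The same calculation with $\alpha=1$ gives $\Lambda_m\to\Lambda$ for a Dirichlet process prior centered at $H$.

## 4. Main results

The first theorem says that, on the exponential scale, a prior consistent under censoring must have the posterior moments of the Dirichlet process.

**THEOREM 4.1.** *Let $\Pi$ be any prior as in Section 2, and let $P$ be continuous with $P[0,\tau]>0$. The following are equivalent.*

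(a) *For every pair in $\mathcal M(P)$ and every $t\le\tau$, $\mathrm E(F(t)\mid D_n)\to F^*(t)$ with probability 1.*

(b) *The posterior is consistent at every pair in $\mathcal M(P)$.*

(c) *For every pair in $\mathcal M(P)$ and every $\varepsilon>0$, with probability 1,*

$$
\limsup_n n^{-1}\log\Pi(\|F-F^*\|>\varepsilon\mid D_n)<0 .
$$

(d) *For every finitely supported $\lambda=\sum_l\lambda_l\delta_{t_l}\in\mathcal K_0$ and $P^\infty$-almost every $x_1,x_2,\dots$,*

$$
\frac1m\log\frac{\mathrm E\big(\prod_lS(t_l)^{m\lambda_l}\mid x^m\big)}{\mathrm E(S(\tau)^m\mid x^m)}\to\Lambda(\lambda)-\Lambda(\delta_\tau).
$$

REMARK. Suppose that

$$
\liminf_m\mathrm E(S(\tau)\mid x^m)>0\qquad P^\infty\text{-a.s.} \tag{4.1}
$$

Then (d) reduces to $\Lambda_m(\lambda)\to\Lambda(\lambda)$. Indeed, Jensen's inequality gives $\varepsilon\log\mathrm E(S(\tau)\mid x^m)\le\Lambda_m(\varepsilon\delta_\tau)\le0$ for $m\varepsilon\ge1$, and $\Lambda(\varepsilon\delta_\tau)\to0$ as $\varepsilon\to0$.

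**COROLLARY 1.** *Assume* (b), (4.1) *and $P(\tau,\infty)>0$. For every $(F^*,G)\in\mathcal M(P)$ and small $\varepsilon>0$, $P^\infty$-almost surely,*

$$
m^{-1}\log\Pi(\|F-F^*\|<\varepsilon\mid x^m)=-\int\log\frac{dP}{dF^*}\,dP+O(\varepsilon)+o(1).
$$

PROOF. Regard $x^m$ as the uncensored part of a sample from $(F^*,G)$. On the neighborhood, $N(Y)/m=\kappa(A^*)+O(\varepsilon)+o(1)$, and its probability given $D_n$ tends to 1. By (2.1), the remark and Lemma 1 in Section 5, the left side is $\Lambda(\kappa)+\kappa(A^*)+O(\varepsilon)+o(1)$. Now $dF^*/dP=S^*/y_\kappa$, while

$$
-P(\log y_\kappa)=\Lambda(\kappa)+1,\qquad P(A^*)+\kappa(A^*)=\int y_\kappa\,dA^*=1.
$$

Hence $\int\log(dF^*/dP)\,dP=\Lambda(\kappa)+\kappa(A^*)$. □

For complete data from $P$, these $F^*$ are false alternatives. The corollary says that a prior which discards any of them at a faster exponential rate than the likelihood ratio does is inconsistent under some censoring. In this sense, the harm done by concentration in the example of Kim and Lee is a general phenomenon.

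We turn to the scale $n^{-1/2}$ and now allow covariates. The observations are iid copies of $O=(U,\delta)$, where $U=(T,Z)$, and the censored ones lie in $\mathcal U=[0,\tau]\times\mathcal Z$. Conditions (A1) and (A2) are not needed. The prior is any distribution on conditional survival functions, and $Y(u)=-\log S(t\mid z)$ for $u=(t,z)$. The posterior is again given by (2.1), with a symmetric version and positive denominators. All functions and suprema below are assumed measurable.

Let $Q_0=\Pr(U\in\cdot\,,\delta=0)$, assumed nonzero, and let $\hat Y_n=\mathrm E(Y\mid D_n)$. Statements in probability about $Y$ refer to the joint law of the data and a draw from the posterior. We need two conditions.

(C1) There are bounded functions $Y^*(u)$ and $\psi_u(o)$, with $\mathrm E\psi_u(O)=0$, such that

$$
\sup_{u\in\mathcal U}\Big|\hat Y_n(u)-Y^*(u)-\frac1n\sum_{i=1}^n\psi_u(O_i)\Big|=o_P(n^{-1/2}).
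$$

(C2) $\sup_{u\in\mathcal U}Y(u)=O_P(1)$.

Without covariates, (C2) follows from (C1) by Markov's inequality applied to $Y(\tau)$. In that case the only hypothesis concerns the posterior mean.

Let $\mathcal R$ be the space of signed measures with bounded density with respect to $Q_0$. For $\rho,\rho'\in\mathcal R$, put

$$
\psi_\rho=\int\psi_u\,\rho(du),\qquad \Sigma(\rho,\rho')=-\int\psi_\rho(v,0)\,\rho'(dv).
$$

**THEOREM 4.2.** *Under* (C1) *and* (C2), *the form $\Sigma$ is symmetric and nonnegative definite. For every $\rho\in\mathcal R$, the posterior distribution of $\sqrt n\,\rho(Y-\hat Y_n)$ converges weakly, in probability, to $N(0,\Sigma(\rho,\rho))$. Moreover,*

$$
\int(Y-Y^*)^2\,dQ_0=o_P(n^{-1/2}). \tag{4.2}
$$

The limit $Y^*$ need not be the truth. The conclusion concerns averages of $Y$, including its values at atoms of $Q_0$. We do not claim weak convergence in the supremum norm.

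EXAMPLE (No covariates). Let $(F^*,G)$ be admissible, and suppose that $\hat Y_n$ is uniformly within $o_P(n^{-1/2})$ of the Nelson–Aalen estimator. The linear expansion of that estimator [Breslow and Crowley (1974)] gives (C1) with

$$
\psi_t(T,\delta)=\frac{\delta I(T\le t)}{S^*(T)\bar G(T)}-\int_0^{t\wedge T}\frac{dA^*}{S^*\bar G}.
$$

Here $-\psi_t(s,0)=\mathrm E\psi_s\psi_t$. Thus, whatever the prior, the Bernstein–von Mises theorem holds for all $\rho(Y)$, and in particular for $S(\tau)$. If $G$ has a density bounded away from zero on $[0,\tau)$, then by (4.2) and Taylor's formula it also holds for the restricted mean $\int_0^\tau S(t)\,dt$.

In a semiparametric model there are many regular estimators, most of them inefficient. We show that, in a smooth model, a Bayes estimator satisfying (C1) and (C2) cannot be one of the inefficient ones.

Suppose that $X$ and $C\le\tau$ are independent given $Z$, and that the true cumulative hazard $A^*(t,z)$ is continuous in $t$. For a function $a(t,z)$ with $\mathrm E\,\delta a(U)^2<\infty$, put

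$$
\mathcal Ia(t,z)=\int_0^ta(s,z)\,A^*(ds,z),\qquad M_a(O)=\delta a(U)-\mathcal Ia(U).
$$

Thus $M_a$ is the score for a relative change $a$ of the hazard. We say that the model carrying the prior has *bounded curvature* if:

(C3) There are a closed subspace $\mathcal V$ of $L^1(Q_0)$ and a constant $c$ such that, for $Y$ in the model, the $L^1(Q_0)$ distance from $Y-A^*$ to $\mathcal V$ is at most $c\int(Y-A^*)^2dQ_0$ whenever this integral is sufficiently small.

The corresponding tangent space is $\mathcal T=\{M_a:\mathcal Ia\in\mathcal V\}$. We call $\rho(\hat Y_n)$ *regular* if

$$
\psi_\rho=M_b\ \text{ for some } b,\qquad \mathrm E(\psi_\rho M_a)=\rho(\mathcal Ia)\ \text{ for all } M_a\in\mathcal T. \tag{4.3}
$$

These are the usual conditions on the influence function of a regular estimator when the censoring and covariate distributions are unknown [see Tsiatis (2006)].

**COROLLARY 2.** *Assume* (C1) *with $Y^*=A^*$,* (C2) *and* (C3), *and let $\rho\in\mathcal R$. If $\rho(\hat Y_n)$ is regular, then it is efficient: $\psi_\rho$ belongs to $\mathcal T$ and has the smallest variance among the solutions of* (4.3). *Moreover, $\Sigma(\rho,\rho)=\mathrm E\psi_\rho^2$, so the Bernstein–von Mises theorem holds for $\rho(Y)$.*

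PROOF. Let $\rho'\in\mathcal R$ annihilate $\mathcal V$. By (C3) and (4.2), $\sqrt n\,\rho'(Y-A^*)\to0$ in probability. The normal limit in Theorem 4.2 is therefore degenerate, that is, $\Sigma(\rho',\rho')=0$. Since $\Sigma$ is symmetric and nonnegative definite,

$$
0=\Sigma(\rho,\rho')=\rho'(\mathcal Ib).
$$

The Hahn–Banach theorem gives $\mathcal Ib\in\mathcal V$, so $\psi_\rho\in\mathcal T$. Any other solution of (4.3) differs from $\psi_\rho$ by a function orthogonal to $\mathcal T$, and so has at least the same variance. Taking $a=b$ in (4.3) gives $\mathrm E\psi_\rho^2=\rho(\mathcal Ib)=\Sigma(\rho,\rho)$. □

EXAMPLE (Proportional hazards). Let $Y(t,z)=Y_0(t)e^{\beta^\top z}$, with $\beta$ in a compact set and true values $\beta^*$ and $Y_0^*$, where $0<Y_0^*(\tau)<\infty$. Let $Z$ be bounded with nonsingular covariance. Let $C\le\tau$ be independent of $(X,Z)$ and satisfy (A2). Then $Q_0$ lies between two positive multiples of $G\otimes P_Z$.

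Write $d$ for the $L^2(Q_0)$ norm of $Y-A^*$. The variance over $Z$ of $e^{-\beta^\top Z}(Y-A^*)(t,Z)$ is at least a constant times $Y_0^*(t)^2|\beta-\beta^*|^2$. Hence $|\beta-\beta^*|=O(d)$, and then $\|Y_0-Y_0^*\|_{L^2(G)}=O(d)$. Taylor's formula gives (C3) with

$$
\mathcal V=\big\{e^{\beta^{*\top}z}\big(k(t)+Y_0^*(t)\,h^\top z\big):k\in L^1(G),\ h\in\mathbb R^{\dim Z}\big\}.
$$

It also gives $\beta-\beta^*=\rho(Y-A^*)+O(d^2)$ for the vector measure

$$
\rho(dt,dz)=\Big(\int Y_0^*\,dG\Big)^{-1}e^{-\beta^{*\top}z}\operatorname{Cov}(Z)^{-1}(z-\mathrm EZ)\,G(dt)P_Z(dz).
$$

By (4.2), the conclusions of Theorem 4.2 and Corollary 2 pass to the regression parameter.

The last theorem concerns the individual jumps. A *species sampling prior* is the law of

$$
F=\sum_k\pi_k\delta_{\zeta_k}+\Big(1-\sum_k\pi_k\Big)H,
$$

where the $\zeta_k$ are iid from a continuous $H$ and independent of the weights [Pitman (1996)]. We assume that $H(\tau)<1$ and that, for every $m$, a sample of size $m$ has no ties with positive probability. The weights are otherwise arbitrary.

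Given distinct $x_1,\dots,x_m$, the usual version of the posterior is obtained as follows. Weight the law of $(\pi_k)$, together with distinct indices $k_1,\dots,k_m$, by $\prod_i\pi_{k_i}$, and set $\zeta_{k_i}=x_i$. Thus

$$
F=\sum_{i=1}^mW_i\delta_{x_i}+R. \tag{4.4}
$$

The joint law of the jumps $W_i$ and the remaining measure $R$ does not depend on $x^m$, and is invariant under permutations of the $W_i$.

**THEOREM 4.3.** *Suppose that a species sampling prior has a consistent posterior at every admissible pair. Let $(F^*,G)$ be admissible, with $G$ continuous on $[0,\tau)$ and $G\{0\}=0$. Then, with probability 1, the empirical distribution of*

$$
n\bar G(x_i)\,W_i,\qquad x_i\le\tau,
$$

*converges weakly, in $\Pi(\cdot\mid D_n)$-probability, to the standard exponential distribution.*

The theorem yields a test that involves no censoring. Let $\nu_m$ be the empirical distribution of $mW_1,\dots,mW_m$ under the complete-data posterior (4.4).

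**COROLLARY 3.** *Under the hypothesis of Theorem 4.3, $m^{-1}\log\Pr(\nu_m\in\mathcal O)\to0$ for every weak neighborhood $\mathcal O$ of the standard exponential distribution.*

PROOF. Choose $P$ with $P(\tau,\infty)$ small and positive. Then let $\kappa$ be a small multiple of the sum of Lebesgue measure and $\delta_\tau$. Since $G[0,\tau]\le|\kappa|/P(\tau,\infty)$, both $p$ and $\bar G$ are close to 1. Theorem 4.3 therefore gives $\Pi(\nu_m\in\mathcal O\mid D_n)\to1$. By (2.1) and Jensen's inequality,

$$
\Pr(\nu_m\in\mathcal O)\ge \mathrm E(S(\tau)\mid x^m)^{|N|}\,\Pi(\nu_m\in\mathcal O\mid D_n).
$$

The posterior mean here is a convex combination of $H(\tau,\infty)$ and the proportion of the $x_i$ beyond $\tau$. Hence

$$
\liminf_m m^{-1}\log\Pr(\nu_m\in\mathcal O)\ge|\kappa|\log\min\{H(\tau,\infty),P(\tau,\infty)\}.
$$

Let $|\kappa|\to0$. □

In the following examples, an event is *negligible* if its probability is $O(e^{-cm})$ for some $c>0$.

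EXAMPLE (Gibbs-type priors). These priors have partition probabilities $v_{n,k}\prod_j(1-\sigma)_{n_j-1}$, with index $\sigma<1$ [Gnedin and Pitman (2006)]. Hence $\mathrm E\prod_iW_i^{r_i}$ is $\prod_i(1-\sigma)_{r_i}$ times a function of $\sum_ir_i$. It follows that $(W_i)$ is a Dirichlet$(1-\sigma,\dots,1-\sigma)$ vector times an independent factor in $[0,1]$.

Represent the Dirichlet vector by iid gamma variables. Outside a negligible event, $\nu_m$ is within any prescribed distance of the set of gamma laws with shape $1-\sigma$ and mean in $[0,1]$. This set is compact, and contains the standard exponential law only if $\sigma=0$. Thus *every Gibbs-type prior with $\sigma\ne0$ is inconsistent at some admissible pair.*

EXAMPLE (Stick-breaking priors). Let $\pi_k=B_k\prod_{l<k}(1-B_l)$ with iid beta$(a,b)$ variables $B_k$. Hjort (2000) proved consistency of these priors for complete data from a continuous distribution.

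In (4.4), label the selected sticks in their order by $r=m,\dots,1$. The weight $\prod_i\pi_{k_i}$ factorizes, so the following variables are independent. Stick $r$ is a beta$(a+1,b+r-1)$ variable $B_r'$. It is preceded by a geometric number of unselected sticks, each with law weighted by $(1-B)^r$. Let $\Theta_r$ be the sum of $-\log(1-B)$ over these. The $r$th jump is

$$
W_{(r)}=B'_r\exp\Big(-\sum_{l\ge r}\Theta_l-\sum_{l>r}E_l/l\Big),\qquad E_l=-l\log(1-B_l').
$$

With $q_r=\mathrm E(1-B_1)^r$, we have $\mathrm Ee^{\theta\Theta_r}=(1-q_r)/(1-q_{r-\theta})$ for $\theta<r$. Since $q_r\to0$, taking $\theta=\varepsilon m/2$ shows that the event $\sum_{r\ge\varepsilon m}\Theta_r>\varepsilon$ is negligible.

The moment generating function of $E_r$ tends to $(1-s)^{-a-1}$ for $s<1$. By the Chernoff and Hoeffding bounds, two statements hold outside a negligible event. First, $\sum_{l>r}E_l/l$ is within $\varepsilon$ of $(a+1)\log(m/r)$ for all $r\ge\varepsilon m$. Second, the empirical law of $(r/m,E_r)$ is within $\varepsilon$ of the law of an independent pair $(V,E)$, with $V$ uniform and $E$ gamma$(a+1)$.

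Since $\varepsilon$ is arbitrary, $\nu_m$ lies in any prescribed neighborhood of the law of $V^aE$ outside a negligible event. The second moment of this law is $(a+1)(a+2)/(2a+1)$, which equals 2 only if $a=1$. Thus *every member of this family other than the Dirichlet process is inconsistent at some admissible pair.*

REMARK. These failures do not come from the choice of version. For a species sampling prior, condition (d) for a given $\lambda$ involves only the numbers of observations in finitely many intervals. If $H$ charges every interval and (d) fails, it therefore fails for some $P\ll H$. For such $P$ all versions of the posterior agree almost surely.

## 5. Proofs of the main results

Write $\lambda_j\to\lambda$ if $\sup_t|\lambda_j[t,\tau]-\lambda[t,\tau]|\to0$. Let $\mathcal D_0$ consist of the members of $\mathcal K_0$ with finite support in $\tau\mathbb Q$ and rational masses. Let $\mathcal D_1\subset\mathcal K$ consist of their sums with positive rational multiples of Lebesgue measure. For $\alpha\ge1$, put $\Lambda^\alpha(\lambda)=\alpha\Lambda(\lambda/\alpha)$.

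**LEMMA 1.** *Fix $x_1,x_2,\dots$ and numbers $b_m$, and let $\mathcal D$ be $\mathcal D_0$ or $\mathcal D_1$. Suppose that each $\lambda\in\mathcal D$ is the limit of some sequence $\lambda_m$ with $\Lambda_m(\lambda_m)-b_m\to\Lambda^\alpha(\lambda)$. Then*

$$
\Lambda_{m_j}(\lambda_j)-b_{m_j}\to\Lambda^\alpha(\lambda)
$$

*whenever $m_j\to\infty$ and $\lambda_j\to\lambda\in\mathcal K_0$.*

PROOF. Since $Y$ is nonnegative and nondecreasing, $\Lambda_m(\lambda)$ is a nonincreasing function of the tail $t\mapsto\lambda[t,\tau]$. So is $\Lambda^\alpha(\lambda)$.

Given $\lambda\in\mathcal K_0$, move its mass to the left, and respectively to the right, onto a fine grid containing $0$ and $\tau$. Decrease, respectively increase, the atom at $\tau$ by a small amount $2c$. Then change each measure by at most $c$ in total variation so that it belongs to $\mathcal D$. This gives $\lambda^\pm\in\mathcal D$ with

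$$
\lambda^-[t,\tau]+c\le\lambda[t,\tau]\le\lambda^+[t,\tau]-c,\qquad t\le\tau.
$$

By monotonicity, the limit points in question lie in $[\Lambda^\alpha(\lambda^+),\Lambda^\alpha(\lambda^-)]$. As the mesh and $c$ tend to zero, the tails of $\lambda^\pm$ converge to that of $\lambda$ outside a countable set. Since $P$ is continuous, both endpoints tend to $\Lambda^\alpha(\lambda)$ by dominated convergence. □

**LEMMA 2.** *Suppose that, $P^\infty$-almost surely, there are numbers $b_m$ with $\Lambda_m(\lambda)-b_m\to\Lambda^\alpha(\lambda)$ for all $\lambda\in\mathcal D_0$. Then, for every pair in $\mathcal M(P)$ and every $\varepsilon>0$, with probability 1,*

$$
\limsup_n n^{-1}\log\Pi(\|Y-A_{\kappa/\alpha}\|>\varepsilon\mid D_n)<0 .
$$

PROOF. Put $A=A_{\kappa/\alpha}$ and $\kappa_n=N/m$. With probability 1, $\kappa_n\to\kappa$ and $m/n\to p$. Since $Y$ is monotone and $A$ is continuous, it suffices to treat one point $t$.

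By (2.1), Lemma 1 and (2.3), for $\theta>0$,

$$
m^{-1}\log\mathrm E(e^{-m\theta Y(t)}\mid D_n)\to\Lambda^\alpha(\kappa+\theta\delta_t)-\Lambda^\alpha(\kappa)=-\theta A(t)+O(\theta^2).
$$

For small $\theta$, Markov's inequality shows that $Y(t)<A(t)-\varepsilon$ has exponentially small posterior probability.

For the other tail, (A2) provides an interval $J=[t,t']$ with $\kappa(J)>0$ and $A(t')\le A(t)+\varepsilon/2$. For $t=\tau$ we take $J=\{\tau\}$. Let $\eta_n$ and $\eta$ be the restrictions of $\kappa_n$ and $\kappa$ to $J$. For $0<\theta<1/2$,

$$
m^{-1}\log\mathrm E(e^{m\theta\eta_n(Y)}\mid D_n)\to\Lambda^\alpha(\kappa-\theta\eta)-\Lambda^\alpha(\kappa)=\theta\eta(A)+O(\theta^2).
$$

Since $\eta_n(Y)\ge|\eta_n|Y(t)$ and $\eta(A)\le|\eta|(A(t)+\varepsilon/2)$, Markov's inequality applies again. □

PROOF OF THEOREM 4.1. Clearly (c) implies (b), and (b) implies (a). Lemma 2 with $\alpha=1$ shows that (d) implies (c). It remains to derive (d) from (a).

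Attach $x_1,x_2,\dots$ to the arrivals of a Poisson process with rate 1. For a finite measure $\eta$, take an independent Poisson process on $(0,\infty)\times[0,\tau]$ with intensity $ds\,\eta(dt)$, and regard its marks as censored times. Let $N_m^\eta$ be the counting measure of the marks that arrive before $x_m$. Then $N_m^\eta/m\to\eta$ almost surely.

For $\kappa\in\mathcal K$, the two streams merged in order of arrival form an iid sample from the corresponding pair in $\mathcal M(P)$. Write $\hat S(\cdot\,;N)$ for the posterior mean of $S$ given $x^m$ and censored times $N$. By (a),

$$
\hat S(t;N_m^\kappa)\to e^{-A_\kappa(t)}\quad\text{a.s.} \tag{5.1}
$$

We claim that, for $\kappa\in\mathcal K$, finite $\eta$ and independent processes,

$$
\frac1m\log\frac{L_m(N_m^\kappa+N_m^\eta)}{L_m(N_m^\kappa)}\to\Lambda(\kappa+\eta)-\Lambda(\kappa)\quad\text{a.s.} \tag{5.2}
$$

First suppose that $\eta$ is carried by $[s,t]$, and put $k=|N_m^\eta|$. The ratio is at least the mean of $S(t)^k$ given the smaller data set. Its reciprocal is at least the mean of $S(s)^{-k}$ given the larger one. Jensen's inequality therefore gives

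$$
\hat S(t;N_m^\kappa)^k\le\frac{L_m(N_m^\kappa+N_m^\eta)}{L_m(N_m^\kappa)}\le\hat S(s;N_m^\kappa+N_m^\eta)^k .
$$

By (5.1), the limit points of the left side of (5.2) lie in $[-|\eta|A_\kappa(t),-|\eta|A_{\kappa+\eta}(s)]$. By (2.3), this interval contains the right side of (5.2), and its length is at most

$$
|\eta|\Big(\frac{P[s,t]}{\kappa\{\tau\}}+\frac{|\eta|}{\kappa\{\tau\}^2}\Big).
$$

A general $\eta$ is a finite sum of measures of mass at most $\varepsilon$, each carried by an interval of $P$-measure at most $\varepsilon$. Split its Poisson process accordingly by independent marking, and add the pieces one at a time. The total error is at most $\varepsilon|\eta|(\kappa\{\tau\}^{-1}+\kappa\{\tau\}^{-2})$. This proves (5.2).

Now fix $\kappa_0\in\mathcal K$, and take independent processes for $\kappa_0$ and for each $\kappa\in\mathcal D_1$. Comparing both $\kappa$ and $\kappa_0$ with $\kappa+\kappa_0$ by (5.2), we get

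$$
\Lambda_m(N_m^\kappa/m)-b_m\to\Lambda(\kappa),\qquad b_m=\Lambda_m(N_m^{\kappa_0}/m)-\Lambda(\kappa_0),
$$

almost surely, for all $\kappa\in\mathcal D_1$. By Lemma 1, $\Lambda_m(\lambda)-b_m\to\Lambda(\lambda)$ for every $\lambda\in\mathcal K_0$. Subtracting the case $\lambda=\delta_\tau$ gives (d), which involves only the $x_i$. □

To prove Theorem 4.2, we add about $\sqrt n$ censored observations to the data. The next lemma, a standard second moment bound, shows that (C1) survives this.

**LEMMA 3.** *Let $c\ge1$. To $n$ iid observations with law $\mathsf P$, add $k\le c\sqrt n$ independent observations whose densities with respect to $\mathsf P$ are at most $c$. Then every permutation invariant event $E$ has probability at most $e^{c^3/2}\,\mathsf P^{n+k}(E)^{1/2}$.*

PROOF. Place the new observations in uniformly random positions. The second moment of the resulting density with respect to $\mathsf P^{n+k}$ is at most $\mathrm E\,c^J$, where $J$ is the overlap of two independent random sets of $k$ positions. Now

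$$
\mathrm E\,c^J=\sum_s(c-1)^s\,\mathrm E\binom Js\le\sum_sc^s\binom ks\Big(\frac kn\Big)^s\le e^{ck^2/n}.
$$

Apply the Cauchy–Schwarz inequality. □

PROOF OF THEOREM 4.2. First let $\rho\in\mathcal R$ be a probability measure, and put $v=\Sigma(\rho,\rho)$. Let $U_1',U_2',\dots$ be iid from $\rho$ and independent of $D_n$. For a finite union of intervals $I\subset(0,2]$, with length $|I|$, put

$$
I_n=\{j:j/\sqrt n\in I\},\qquad \xi(I)=\sum_{j\in I_n}(\hat Y_n-Y)(U_j').
$$

Let $\mu$ be the posterior given $D_n$. Let $\mu_I$ be the posterior after adding the observations $(U_j',0)$, $j\in I_n$. By (2.1),

$$
d\mu_I=e^{\xi(I)-\ell(I)}\,d\mu,\qquad \ell(I)=\log\mu\big(e^{\xi(I)}\big).
$$

All the means used below are finite with probability tending to 1, by (C1) and Lemma 3.

*Step 1. The tilted means.* Let $k$ be the number of elements of $I_n$. By Lemma 3, the expansion (C1) holds for the enlarged sample as well as for $D_n$. Subtracting the two expansions gives

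$$
\mu_I(\xi(J))=\sum_{j\in J_n}\Big[\frac{k}{n(n+k)}\sum_{i\le n}\psi_{U_j'}(O_i)-\frac1{n+k}\sum_{l\in I_n}\psi_{U_j'}(U_l',0)\Big]+o_P(1).
$$

The contribution of the first sum has mean absolute value $O(n^{-1/2})$. That of the second has mean tending to $|I||J|v$ and variance $O(n^{-1/2})$. Hence

$$
\mu_I(\xi(J))\to|I||J|\,v\quad\text{in probability}. \tag{5.3}
$$

*Step 2. The Laplace transform.* By Jensen's inequality, for any $\mu_I$-integrable $\zeta$,

$$
\log\mu(e^\zeta)\ge\ell(I)+\mu_I(\zeta-\xi(I)). \tag{5.4}
$$

For $I\subset I'$, applying this in both directions and using (5.3) gives

$$
|I|\,|I'\setminus I|\,v+o_P(1)\le\ell(I')-\ell(I)\le|I'|\,|I'\setminus I|\,v+o_P(1).
$$

In particular $v\ge0$. Building $I$ from short pieces and passing to the limit in the Riemann sums, we obtain $\ell(I)\to|I|^2v/2$ in probability.

Let $J$ be an interval and let $s=r/q\in(0,1)$ be rational. Divide $J$ into $q$ equal pieces, and let $I^1,\dots,I^q$ be the unions of $r$ cyclically consecutive pieces. Then $s\xi(J)=q^{-1}\sum_l\xi(I^l)$. Inequality (5.4) and Hölder's inequality give

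$$
\ell(I^1)+\mu_{I^1}\big(s\xi(J)-\xi(I^1)\big)\le\log\mu\big(e^{s\xi(J)}\big)\le\frac1q\sum_l\ell(I^l).
$$

Since $|I^l|=s|J|$, both bounds tend to $s^2|J|^2v/2$. Apply Theorem A.1 along almost surely convergent subsequences. The law of $\xi(J)$ under $\mu$ then tends in probability to $N(0,|J|^2v)$.

*Step 3. Removal of the added points.* Consider the joint law of the data, the $U_j'$ and $Y\sim\mu$. Put $\xi_1=\xi((0,1])$ and $\xi_2=\xi((1,2])$. By Step 2, the variables $\xi_1$, $\xi_2$ and $\xi_1+\xi_2$ have centered normal limits with variances $v$, $v$ and $4v$. In any joint limit, $\xi_1-\xi_2$ has second moment $2v+2v-4v=0$. Thus $\xi_1-\xi_2\to0$ in probability.

Put $f=\hat Y_n-Y$ and $\varphi(t)=\int e^{itf}d\rho$. Given $(D_n,Y)$, the $U_j'$ are still iid from $\rho$, so

$$
\big|\mathrm E\big(e^{it(\xi_1-\xi_2)}\mid D_n,Y\big)\big|\le|\varphi(t)|^{\lfloor\sqrt n\rfloor}.
$$

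Hence the right side tends to 1 in probability for each $t$. On the event $\sup|f|\le1/t$, the inequality $1-\cos x\ge x^2/4$ for $|x|\le2$ gives

$$
1-|\varphi(t)|^2\ge\tfrac12t^2\operatorname{Var}_\rho f.
$$

By (C1) and (C2), $\sup|f|=O_P(1)$. It follows that

$$
\sqrt n\operatorname{Var}_\rho f\to0\quad\text{in probability}. \tag{5.5}
$$

By the conditional Chebyshev inequality, $\xi_1-\lfloor\sqrt n\rfloor\rho(f)\to0$ in probability. The posterior law of $\sqrt n\,\rho(f)$ therefore tends in probability to $N(0,v)$.

For $\rho=Q_0/|Q_0|$, this and (5.5) give $\rho(f^2)=o_P(n^{-1/2})$. Also $\rho((\hat Y_n-Y^*)^2)=O_P(1/n)$ by (C1). This proves (4.2).

*Step 4. Symmetry and signed measures.* Let $\rho,\rho'\in\mathcal R$ be probability measures. Add $\lfloor\sqrt n\rfloor$ points from each, and let $\xi$ and $\xi'$ be the corresponding sums. If the points from $\rho$ are added first, Step 1 and the Riemann sums of Step 2 give

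$$
\log\mu\big(e^{\xi+\xi'}\big)\to\tfrac12\Sigma(\rho,\rho)+\Sigma(\rho',\rho)+\tfrac12\Sigma(\rho',\rho').
$$

The left side does not depend on the order of addition. Hence $\Sigma$ is symmetric.

Finally, let $\rho=\rho^+-\rho^-$. Every subsequence has a further one along which, almost surely, the normal limit holds for $a\rho^++b\rho^-$ for all rational $a,b\ge0$. Any limit of the posterior laws of $\sqrt n(\rho^+(f),\rho^-(f))$ has normal marginals, and hence an entire moment generating function. This function equals

$$
\exp\big\{\tfrac12\Sigma(a\rho^++b\rho^-,a\rho^++b\rho^-)\big\}
$$

for rational $a,b\ge0$, and therefore for all real $a,b$. Taking $b=-a$ proves the normal limit for $\rho$, and shows that $\Sigma(\rho,\rho)\ge0$. □

PROOF OF THEOREM 4.3. Put $g=1-\bar G$ on $[0,\tau]$. This function is continuous and strictly increasing, with $g(0)=0$ and $g(\tau)<1$. We fix a data sequence outside a null set. All probabilities below are posterior probabilities given $D_n$.

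Choose $\varepsilon_n\to0$ with $n\varepsilon_n\to\infty$ and $\Pi(\|F-F^*\|\le\varepsilon_n/2\mid D_n)\to1$. Let $\mathcal E_n=\{\|F-F^*\|\le\varepsilon_n\}$. Since $N/n\to S^*dG$, we have

$$
\frac1n\int_{[s,t)}\frac{dN}{S}=g(t)-g(s)+o(1), \tag{5.6}
$$

uniformly in $F\in\mathcal E_n$ and $s\le t\le\tau$.

*Step 1. The mass away from the observations vanishes.* For rational $\varepsilon\in(0,1)$, let $\phi(x)=g^{-1}((1-\varepsilon)g(x))$ for $x\le\tau$, and $\phi(x)=x$ for $x>\tau$. This map is strictly increasing, so the $\phi(x_i)$ are iid from a continuous law. Let $L_m^\phi$ be $L_m$ computed from these points.

Condition (d) holds both for this law and for $P$. By (4.4) and (2.2), moving the points changes neither $L_m(m\delta_\tau)$ nor $\Lambda(\delta_\tau)$. Lemma 1 therefore gives

$$
\lim_n\frac1n\log\frac{L_m^\phi(N)}{L_m(N)}=-p\int_0^\tau\log\Big(1+\frac{\kappa[\phi(x),x)}{y_\kappa(x)}\Big)dP(x)\le-\varepsilon\int_0^\tau g\,dF^*+O(\varepsilon^2). \tag{5.7}
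$$

The inequality uses $\kappa[\phi(x),x)\ge\varepsilon g(x)S^*(x)/p$ and $y_\kappa=S^*\bar G/p$.

On the other hand, moving the atoms in (4.4) replaces $S$ by $S-\Delta$, where

$$
\Delta(t)=\sum_iW_i\,I(\phi(x_i)\le t<x_i).
$$

So the ratio in (5.7) is the posterior mean of $\exp\int\log(1-\Delta/S)\,dN$. Each $\Delta(t)$ is at most the $F$-mass of an interval over which $g$ increases by at most $\varepsilon$. Hence $\Delta/S$ is uniformly small on $\mathcal E_n$ for small $\varepsilon$ and large $n$. By (5.6), on $\mathcal E_n$,

$$
\frac1n\int\log(1-\Delta/S)\,dN\ge-\varepsilon(1+\omega_\varepsilon)\sum_{x_i\le\tau}W_ig(x_i)+o(1),
$$

where $\omega_\varepsilon\to0$ as $\varepsilon\to0$.

Suppose that, for some $\eta>0$, the event $\sum_{x_i\le\tau}W_ig(x_i)\le\int_0^\tau g\,dF^*-\eta$ had probability bounded away from zero along a subsequence. The last bound would then contradict (5.7) for small $\varepsilon$. Since $\int_0^\tau g\,dF\to\int_0^\tau g\,dF^*$ in probability, we conclude that $\int_0^\tau g\,dR\to0$ in probability. For every $s\in(0,\tau]$, $R[0,\tau]\le F(s)+\int_0^\tau g\,dR/g(s)$. Therefore

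$$
R[0,\tau]\to0\quad\text{in probability}. \tag{5.8}
$$

*Step 2. Exchange of two jumps.* Put $w_i=nW_i$ and

$$
\gamma_n=\frac1n\sum_{x_i\le\tau}\delta_{(x_i,w_i)}.
$$

These measures have mass at most 1 and satisfy $\int w\,d\gamma_n\le1$, so they lie in a weakly compact set. Let the random measure $\gamma$ be a limit in law along a subsequence. Its first marginal is $\bar G\,dF^*$ on $[0,\tau]$.

For $x_i<x_j\le\tau$, let $F^{ij}$ be $F$ with $W_i$ and $W_j$ exchanged. This operation preserves the law (4.4) and the value $S(\tau)$. For large $n$ we have $N\{\tau\}>0$, so $S(\tau)>0$ under the posterior. By (2.1), for bounded $\Phi$,

$$
\mathrm E(\Phi(F^{ij})\mid D_n)=\mathrm E(\Phi(F)\,r_{ij}\mid D_n),\qquad
r_{ij}=\prod_{x_i\le t<x_j}\Big(1+\frac{W_i-W_j}{S(t)}\Big)^{N\{t\}}. \tag{5.9}
$$

By (5.6), uniformly on $\mathcal E_n$ for bounded $w_i$ and $w_j$,

$$
\log r_{ij}=(w_i-w_j)(g(x_j)-g(x_i))+o(1).
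$$

The right side is symmetric in $i$ and $j$.

Take $\Phi=I_{\mathcal E_n}\Psi(\gamma_n)h(x_i,w_i,x_j,w_j)$, where $\Psi$ is continuous and $h$ is continuous with compact support. The exchange alters $\Psi(\gamma_n)$ by $o(1)$ uniformly. On the support of $h$ it alters $F$ by $O(1/n)$. By the choice of $\varepsilon_n$, the indicator can therefore be dropped from the left side of (5.9) in the limit. It can be dropped from the right side once $r_{ij}$ has been replaced by its approximation.

Sum over $i\ne j$, divide by $n^2$ and pass to the limit. Since $\Psi$ is arbitrary, almost surely,

$$
\iint h(x,w',x',w)\,d\gamma\,d\gamma=\iint h(x,w,x',w')\,e^{(w-w')(g(x')-g(x))}\,d\gamma\,d\gamma,
$$

where both integrals are with respect to $\gamma(dx,dw)\gamma(dx',dw')$. By separability this holds for all $h$ simultaneously.

Choose $h=a(x)b(w)a'(x')b'(w')e^{-wg(x')-w'g(x)}$, and put $\tilde\gamma=e^{-wg(x)}\gamma$. The identity becomes

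$$
\tilde\gamma(a\otimes b')\,\tilde\gamma(a'\otimes b)=\tilde\gamma(a\otimes b)\,\tilde\gamma(a'\otimes b').
$$

Thus $\tilde\gamma$ is a product measure. For some random probability measure $\nu$ on $[0,\infty)$, with moment generating function $\chi$, we therefore have

$$
\gamma(dx,dw)=\bar G(x)F^*(dx)\,\frac{e^{wg(x)}\nu(dw)}{\chi(g(x))}. \tag{5.10}
$$

Here $\chi(g(x))<\infty$ for $F^*$-almost all $x\le\tau$.

*Step 3. Uniform integrability.* Choose $t<t'<\tau$ with $F^*(t)>0$ and $F^*(t')<F^*(\tau)$. For some $c>0$ and all large $n$, there are at least $cn$ censored times in $[t,t')$ and at least $2cn$ uncensored times in $(t',\tau]$. Since $\sum_jw_j\le n$, at least $cn$ of the latter have $w_j\le1/c$.

Let $x_i\le t$, $t'<x_j\le\tau$ and $K>1/c$. When $w_j>w_i$, the bounds $1-u\le e^{-u}$ and $S\le1$ give $r_{ij}\le e^{-c(w_j-w_i)}$. Hence, by (5.9),

$$
\begin{aligned}
\mathrm E\big(w_iI(w_i>K,\ w_j\le1/c)\mid D_n\big)
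&=\mathrm E\big(w_jI(w_j>K,\ w_i\le1/c)\,r_{ij}\mid D_n\big)\\
&\le\sup_{w>K}we^{1-cw}.
\end{aligned}
$$

Summing over these pairs yields

$$
\mathrm E\Big(\int_{x\le t,\,w>K}w\,d\gamma_n\Bigm|D_n\Big)\le c^{-1}\sup_{w>K}we^{1-cw},
$$

which tends to zero as $K\to\infty$.

*Step 4. Identification of the limit.* Let $a$ be continuous with support in $[0,t]$. By consistency and (5.8), $\int a(x)w\,d\gamma_n\to\int a\,dF^*$ in probability. By Step 3, $\int a(x)w\,d\gamma=\int a\,dF^*$ almost surely. Substituting (5.10), we get

$$
(1-s)\chi'(s)=\chi(s)\qquad\text{at } s=g(x),\ \text{ for } F^*\text{-almost all } x<t.
$$

These values of $s$ form an uncountable subset of $[0,g(t)]$. The function $\chi$ is finite, and hence analytic, on $(-\infty,g(t'))$. So the equation holds throughout that interval, and $\chi(s)=1/(1-s)$.

Thus $\nu$ is standard exponential, and under $\gamma$ the conditional law of $w$ given $x$ is exponential with rate $\bar G(x)$. Every subsequential limit of $\gamma_n$ is this same nonrandom measure. Applying the continuous map $(x,w)\mapsto\bar G(x)w$ completes the proof. □

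## APPENDIX

The following is a special case of a result of Mukherjea, Rao and Suen (2006).

**THEOREM A.1.** *Let $\nu_n$ be probability measures on the line, and let $v\ge0$. If $\int e^{sx}\nu_n(dx)\to e^{s^2v/2}$ for every rational $s\in(0,1)$, then $\nu_n$ converges weakly to $N(0,v)$.*

PROOF. By convexity, the convergence holds for all $s\in(0,1)$. Consider the probability measures proportional to $e^{x/2}\nu_n(dx)$. Their moment generating functions converge on $(-1/2,1/2)$ to that of $N(v/2,v)$, so they converge weakly to this law. Integrating $e^{-x/2}h(x)$, for continuous $h$ with compact support, shows that $\nu_n$ converges vaguely to $N(0,v)$. The limit is a probability measure, so the convergence is weak. □
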